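# Limits of Presolving for Sparse Ridge Regression on Smoothed Designs: Conditional Optimality of the Perspective Bound below $k^{3/2}$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Screening rules for $k$-sparse ridge regression rely on the perspective relaxation and stop working once its gap is large. This paper asks whether another efficient certificate can do better. Fix the ridge parameter. Take an *arbitrary* $n\times d$ design and response, with all columns and the response of norm at most one, and perturb each column by Gaussian noise of norm about $\sigma\le1$. Suppose that $k\le n\le\sigma^2k^{3/2-\varepsilon}$ and $k^2\le d\le\mathrm{poly}(k)$.

Under the non-uniform $k$-part bipartite planted clique conjecture, every polynomial-time procedure has negligible probability of certifying a bound that exceeds the perspective bound by $k^{-\varepsilon/13}$. Hence, up to a margin of this order, every bounded-length cut that such a procedure proves from an objective cutoff is already a screening cut of Tan and Wang. Moreover, when the gap exceeds the margin, no polynomial-time safe rule reduces the problem to $d/k^2$ features.

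Without any conjecture, we prove the same limit on bounds for each fixed level of the sum-of-squares hierarchy, provided that $d$ is a sufficiently large power of $k$. This limit persists under branch-and-bound with $2^{k^{1-\varepsilon/6}}$ leaves. The exponent $3/2$ is sharp in both results.

## 1 Introduction & Preliminary

Presolving removes supports from a sparse optimization problem by proving that they cannot be optimal. Its power is therefore set by the lower bounds that can be proved efficiently. This paper determines those bounds, up to a vanishing margin, on wide and slightly noisy data with few samples. We study *sparse ridge regression*,

$$v^*:=\min_{\beta\in\mathbb R^d}\ f(\beta):=\|y-X\beta\|^2+\gamma\|\beta\|^2\quad\text{s.t.}\quad\|\beta\|_0\le k,\tag{1}$$

where the usual factor $1/n$ is absorbed into $X\in\mathbb R^{n\times d}$ and $y$. Its *perspective relaxation* is

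$$v_{\rm relax}:=\min_{\beta,z}\ f(\beta,z):=\|y-X\beta\|^2+\gamma\sum_i\beta_i^2/z_i\quad\text{s.t.}\quad z\in[0,1]^d,\ \mathbf 1^\top z\le k,\tag{2}$$

with $0/0=0$. Requiring $z$ to be binary recovers (1).

A *node* is a pair $(S,N)$ of disjoint index sets, and it imposes $z_S=1$ and $z_N=0$. We write $v^*(S,N)$ and $v_{\rm relax}(S,N)$ for the corresponding values. If $v^*(S,N)$ exceeds an upper bound $v_{\rm ub}$ on $v^*$, then all optimal solutions satisfy the *cut*

$$\sum_{i\in S}z_i+\sum_{i\in N}(1-z_i)\le|S|+|N|-1,$$

whose *length* is $|S|+|N|$. Atamtürk and Gómez (2020) derived cuts of length one from (2). Tan and Wang (2026) extended this to all lengths with their Screening-based Cut Generation (SCG) rule. Their rule can be stated through the smooth convex function

$$v(z):=\min_\beta f(\beta,z)=y^\top\big(I+\gamma^{-1}X\,\mathrm{diag}(z)X^\top\big)^{-1}y.$$

**Proposition 1** (Restatement from Tan and Wang (2026); SCG rule)**.** *Let $\bar z$ be feasible in (2). If $v(\bar z)+\langle\nabla v(\bar z),z-\bar z\rangle>v_{\rm ub}$ for every relaxed support $z$ in the node $(S,N)$, then the cut of $(S,N)$ is valid.*

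Taking $\bar z$ to minimize $v$ over the node shows that the SCG rule, over all choices of $\bar z$, generates exactly the cuts with $v_{\rm relax}(S,N)>v_{\rm ub}$. Tan and Wang observe a hard phase in which screening yields almost nothing. They ask about stronger screening criteria and about the theoretical limits of these cuts.

Earlier work approaches this question from three sides.

- *Gap bounds.* The gap of (2) vanishes when $n=o(k)$, by Shapley–Folkman arguments (Askari et al., 2022). Yi and Li (2026) give the bound $v^*\le\frac{k}{k-r+1}v_{\rm relax}$ for $r=\operatorname{rank}X\le k$. These results do not reach the statistically natural range $n\ge k\log d$.
- *Stronger relaxations.* Semidefinite relaxations can improve on (2) (Han et al., 2022; Atamtürk and Gómez, 2025), and Hou et al. (2026) derive screening cuts from one of them. Cifuentes and Li (2026) obtain a vanishing gap on Gaussian designs when $n\gg k^2\log d$.
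- *Hardness.* Known results concern constructed instances (Foster et al., 2015; Lin et al., 2026) or particular random ensembles, as for restricted isometry certification (Wang et al., 2016). They do not identify the best efficient bound on a given data set.

This leaves the following question.

*On a given data set, is the failure of screening a weakness of the perspective relaxation, or a limit of all efficient presolving?*

We answer it in the smoothed model of Spielman and Teng (2004).

**Assumption 1.** *The constants $\gamma>0$ and $\varepsilon\in(0,1/2)$ are fixed, and $k\to\infty$. The vector $y$ and the columns $a_j$ of $A\in\mathbb R^{n\times d}$ are arbitrary vectors of norm at most one. The design is $X=A+\sigma G/\sqrt n$, where $0<\sigma\le1$ and $G$ has independent standard Gaussian entries. Finally, $k\le n$, $d\le k^{O(1)}$, and*

$$h:=\frac{k^{\varepsilon}\,n}{\sigma^2\sqrt k}\le\min\{k,\sqrt d\}.$$

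For $d\ge k^2$, the last condition reads $n\le\sigma^2k^{3/2-\varepsilon}$. It includes $n=\Theta(k\log d)$ with noise as small as $\sigma=k^{-1/4+\varepsilon}$. All results use the additive margin $\Delta:=k^{-\varepsilon/13}$.

### 1.1 Main Contributions & Paper Organization

1. *Section 2 shows that the perspective bound is optimal in polynomial time, under Assumption 1 and a planted clique conjecture.* Theorem 1 holds for every $A$ and $y$, at any prescribed node with $|S|\le k/2$ and $|N|\le k$. It also limits dimension reduction by arbitrary safe rules. Corollary 1 shows that, up to the margin, the SCG rule already generates every bounded-length cut that can be proved efficiently from a cutoff.

2. *Section 3 removes the conjecture for semidefinite relaxations.* Theorem 2 treats each fixed sum-of-squares level when $d$ is a large enough power of $k$. It holds at all the above nodes simultaneously, and it extends to very large branch-and-bound trees.

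3. *Section 4 shows that the exponent $3/2$ is sharp.* On an explicit design, the gap is bounded below by a constant once $n\gg\sigma^2k\log d$, and this gap becomes efficiently certifiable once $n\gg\sigma^2k^{3/2}\sqrt{\log d}$.

Thus the actual gap is guaranteed to vanish only for $n$ up to about $k$, whereas the *efficiently provable* gap vanishes, on every design and under the stated hypotheses, for $n$ up to about $\sigma^2k^{3/2}$.

The mechanism is as follows. Rounding a relaxed solution leaves an error vector whose norm may be constant, but which can be spread over about $k$ directions. A hidden set of columns can be shifted so that, together, they cancel this error at almost no ridge cost. The squared length of the shift is about $n/(\sigma^2k)$ in noise units, and the shift stays hidden while this is below $\sqrt k$. A valid certificate must allow for such a shift, so it cannot beat the relaxation.

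Several ingredients are borrowed. Refuting certificates by quiet planting follows Wang et al. (2016) and Bandeira et al. (2020). Our Gaussian embedding is a variant of the dense Bernoulli rotations of Brennan and Bresler (2020). The moments in Section 3 follow the pseudo-calibration idea of Barak et al. (2019). Randomized rounding of (2) appears in Pilanci et al. (2015). The optimality of one simple relaxation is in the spirit of Raghavendra (2008). The new idea is to plant *the rounding error of the given instance*, which is what allows arbitrary $A$ and $y$.

### 1.2 Notation

We write $[d]=\{1,\dots,d\}$, and $x_j,g_j$ for the columns of $X,G$. Norms are Euclidean or spectral. A probability is *negligible* if it is $k^{-\omega(1)}$, and its complement holds *with overwhelming probability* (w.o.p.). All columns of $X$ have norm at most $3$ w.o.p. Implicit constants may depend on the fixed parameters. Put

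$$\delta:=k^{-\varepsilon/12},\qquad q:=\lfloor\delta k\rfloor,\qquad\text{so that}\qquad\delta\log k=o(\Delta).$$

Let $v^-(S,N)$ be the relaxed value of a node when the budget $k$ is lowered to $k-4q$. It is at most $1$ when $|S|\le k-4q$, because $\beta=0$ is then feasible. Scaling down the coordinates $z_i$ with $i\notin S$ gives

$$v^-(S,N)\le v_{\rm relax}(S,N)+O(\delta)\qquad\text{if }|S|\le k/2.\tag{3}$$

We use three standard facts. The first two follow from Tropp (2012), and the third is Gaussian hypercontractivity (Janson, 1997).

- **(F1)** Let $Z_i\in\mathbb R^n$ be independent and centered, with $\|Z_i\|\le\rho$ and $\sum\mathbb E\|Z_i\|^2\le w\rho^2$, where $w\ge\log^2k$. Then $\|\sum Z_i\|\le\rho\sqrt w\log k$ w.o.p.
- **(F2)** Consider a sum of independent $n\times n$ positive semidefinite matrices of norm at most $\rho$, with mean $\preceq\mu I$. Its norm exceeds $t\ge e\mu$ with probability at most $n(e\mu/t)^{t/\rho}$.
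- **(F3)** The Gaussian noise operator with correlation $\delta$ satisfies $\|T_\delta\varphi\|_2\le\|\varphi\|_{1+\delta^2}$. For $r\ge2$, a Hilbert-valued Hermite polynomial of degree $i$ has $L^r$ norm at most $(r-1)^{i/2}$ times its $L^2$ norm.

## 2 Polynomial-Time Screening

A *polynomial-time procedure* is a family of randomized polynomial-size circuits with input $X$. It may depend on $A$, $y$ and $\sigma$. As is customary in Gaussian reductions, circuits handle real numbers and draw Gaussians; see Ma and Wu (2015) for discretization. The word "always" below means on every input $X$ and for all coin tosses.

Consider a matrix $B\in\{\pm1\}^{n_0\times M}$ whose rows are split into $b$ equal blocks. Under the *null law*, $B$ is uniform. Under the *planted law*, we also choose one uniform row in each block and a uniform set of $m$ columns, and overwrite the resulting $b\times m$ submatrix by $+1$.

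**Conjecture 1** ($k$-part bipartite planted clique; Brennan and Bresler, 2020, Conjecture 2.3)**.** *If $n_0$ and $M$ are polynomially related, $b=o(\sqrt{n_0})$ and $m=o(\sqrt M)$, then no polynomial-size circuit family distinguishes the two laws with error probability tending to zero.*

Brennan and Bresler state this for polynomial-time algorithms. We use the non-uniform form because $A$ and $y$ are arbitrary.

**Theorem 1.** *Suppose Assumption 1 and Conjecture 1 hold.*

*(1) For each $k$, fix a node with $|S|\le k/2$ and $|N|\le k$. If a polynomial-time procedure always returns a number at most $v^*(S,N)$, then w.o.p. that number is at most $v_{\rm relax}(S,N)+\Delta$.*

*(2) If a polynomial-time procedure always returns a set $\mathcal R\subseteq[d]$ containing the support of some optimal solution, then the following event has negligible probability:*

$$v^*>v_{\rm relax}+\Delta\quad\text{and}\quad|\mathcal R|\le d/h^2.$$

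Part (2) covers every safe rule, including rules based on dominance or exchange arguments. Note that $d/h^2\ge d/k^2$.

### 2.1 Rounding

The first step rounds a relaxed point so that the remaining error has small variance in every direction. No incoherence is needed.

**Lemma 1.** *Let $(\beta^\circ,z^\circ)$ be feasible for $v^-(S,N)$ with $f(\beta^\circ,z^\circ)\le1$. Suppose the columns indexed by $\operatorname{supp}z^\circ$ have norm at most $3$. Then there are a set $\mathcal F\subseteq\operatorname{supp}z^\circ$, probabilities $p_i\in(0,1)$ and vectors $u_i=\pm x_i$ for $i\in\mathcal F$, numbers $\tau\ge0$ and $\kappa\in[q,k]$, and an orthogonal projector $P$ such that*

$$\sum_ip_i\le\kappa,\qquad\tau^2\kappa=O(1),\qquad\sum_ip_i\,Pu_iu_i^\top P\preceq\delta^{-3}I,\tag{4}$$

*and the following holds. Draw independent $\xi_i\sim\mathrm{Bernoulli}(p_i)$, and put $e(\xi):=\tau\sum_i(\xi_i-p_i)u_i$. Then w.o.p. $\xi$ is* good*, meaning that $\|e(\xi)\|=O(\log k)$ and some $\beta(\xi)$ supported in $\operatorname{supp}z^\circ$ satisfies*

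$$\begin{gathered}|S\cup\operatorname{supp}\beta(\xi)|\le k-q,\qquad\|\beta(\xi)\|^2\le\sum_i(\beta^\circ_i)^2/z^\circ_i+O(\delta\log k),\\ \|X\beta(\xi)-X\beta^\circ-Pe(\xi)\|=O(\delta\log k).\end{gathered}\tag{5}$$

The proof is in Appendix A.1. Note that $\tau^2=O(1/(\delta k))$.

### 2.2 Planting

The second step spends the $q$ unused positions on cancelling $Pe(\xi)$. It needs noise in only $M:=\lceil\delta h^2\rceil$ columns.

**Proposition 2.** *Assume Conjecture 1 and the parameters of Assumption 1. Let $|S|\le k/2$, and let $J\subseteq[d]\setminus(S\cup N)$ have size $M$. Fix the columns outside $J$ to arbitrary vectors of norm at most $3$, and let $x_j=a_j+\sigma g_j/\sqrt n$ for $j\in J$. If a polynomial-time test accepts only when*

$$v^*(S,N)>v^-(S,N\cup J)+\Delta/2,$$

*then it accepts with negligible probability.*

*Proof.* Apply Lemma 1 to an optimal point $(\beta^\circ,z^\circ)$ for $v^-(S,N\cup J)$. This point depends only on the fixed columns. Set

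$$b:=\lfloor\delta\sqrt k\rfloor,\qquad n_0:=b\lceil k/b\rceil,\qquad m:=\lfloor\delta h\rfloor\le q.$$

These parameters satisfy the hypotheses of Conjecture 1. We turn a matrix $B$, with columns indexed by $J$, into the missing columns of $X$.

**STEP 1: Assign roundings to rows.** Split $\mathcal F$ into parts $\mathcal F_1,\dots,\mathcal F_b$, each of $p$-mass at most $\kappa/b+1\le2\kappa/b$. For every row $\ell$ in block $a$, independently draw a rounding $\xi^\ell$ of $\mathcal F_a$, and put

$$e_\ell:=\tau\sum_{i\in\mathcal F_a}(\xi_i^\ell-p_i)u_i.$$

Let $E$ be the $n\times n_0$ matrix with columns $Pe_\ell$. By (F1), w.o.p. every $\|e_\ell\|^2$ is $O(\log^2k/b)$. By (4),

$$\|\mathbb E\,EE^\top\|\le(n_0/b)\,\tau^2\delta^{-3}=O(\delta^{-4}/b).$$

Applying (F2), with any column that violates the norm bound replaced by zero, gives $\|E\|\le\nu:=\delta^{-5/2}/\sqrt b$ w.o.p. Put $W:=E/\nu$ if this bound holds, and $W:=0$ otherwise.

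**STEP 2: Build the noise.** Draw independent standard Gaussian $n_0\times M$ matrices $Z,Z'$, standard Gaussian vectors $w_j\in\mathbb R^n$, and uniform signs $\chi_j$. With entrywise product and absolute value, set

$$H:=\delta\,(B\circ|Z|)+\sqrt{1-\delta^2}\,Z',\qquad g_j:=\chi_j\big(WH_j+(I-WW^\top)^{1/2}w_j\big),$$

where $H_j$ is column $j$ of $H$. Under the null law, $H$ is standard Gaussian and independent of $W$. Hence the $g_j$ are independent standard Gaussian vectors, and the test sees exactly the required distribution.

**STEP 3: The planted instance has a good solution.** Suppose $B$ is planted, with column set $J_0$. There is one planted row in each block, so the roundings of the planted rows combine into one vector $\xi$ with the law in Lemma 1. Their errors sum to $e(\xi)$.

Given the planted positions, the entries of $H$ are independent and $O(1)$-subgaussian. Their mean is $\mu:=\delta\sqrt{2/\pi}$ on the planted submatrix and zero elsewhere. Therefore, w.o.p.,

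$$\sum_{j\in J_0}\chi_jg_j=\frac{m\mu}{\nu}\,Pe(\xi)+\zeta.$$

Given $W$ and the planted positions, $\zeta$ is centered and $O(\sqrt m)$-subgaussian in every direction, since $\|W\|\le1$. A net argument gives $\|\zeta\|=O(\sqrt{mn})$ w.o.p. Also, $\|\sum_{j\in J_0}\chi_ja_j\|\le\sqrt m\log k$ w.o.p., by (F1).

Set $\eta:=\nu\sqrt n/(\sigma\mu m)$. The definition of $h$ gives

$$\eta^2m=\frac{\nu^2n}{\sigma^2\mu^2m}=O\Big(\frac{\delta^{-9}\,n}{\sigma^2\sqrt k\,h}\Big)=O(\delta^{-9}k^{-\varepsilon})=O(\delta^3).$$

Extend $\beta(\xi)$ to a vector $\beta'$ by giving column $j\in J_0$ the coefficient $-\eta\chi_j$. These columns contribute $-Pe(\xi)$ to the fit, up to an error $O(\eta\sqrt m\log k)$. By (5), $\beta'$ is feasible in the node $(S,N)$, and

$$\|X\beta'-X\beta^\circ\|=O(\delta\log k),\qquad\|\beta'\|^2=\|\beta(\xi)\|^2+O(\delta^3).$$

Thus $f(\beta')\le v^-(S,N\cup J)+O(\delta\log k)$, and the test rejects w.o.p.

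**STEP 4: Amplify.** Suppose that under the null law the test accepts with probability $\alpha\ge k^{-c}$ for infinitely many $k$. Let $\varphi(H)\in[0,1]$ and $\pi(B)$ be its acceptance probabilities given $H$ and given $B$, respectively. Then

$$\pi(B)=\mathbb E\big[(T_\delta\varphi)(B\circ|Z|)\mid B\big].$$

Under the null law $\mathbb E\pi=\alpha$, and (F3) gives

$$\mathbb E\pi^2\le\|\varphi\|_{1+\delta^2}^2\le\alpha^{2/(1+\delta^2)}=(1+o(1))\,\alpha^2.$$

By Chebyshev's inequality, $\pi(B)\ge\alpha/2$ with probability $1-o(1)$.

Now run the construction $\lceil k^{c+1}\rceil$ times on the same $B$ with fresh coins, and answer "null" if any run accepts. This is correct with probability $1-o(1)$ under the null law. By STEP 3 and a union bound, it is also correct with probability $1-o(1)$ under the planted law. This contradicts Conjecture 1. □

### 2.3 Optimality of the Perspective Bound

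*Proof of Theorem 1.* In part (2), take $S=N=\emptyset$. Draw $J$ uniformly among the $M$-subsets of $\Omega:=[d]\setminus(S\cup N)$, independently of $X$ and of the procedure. Put $\theta:=M/|\Omega|=O(\delta)$.

We first show that deleting $J$ hardly changes the relaxation. Fix $X$ with columns of norm at most $3$, and take an optimal point $(\beta,z)$ for $v^-(S,N)$. Set its coordinates in $J$ to zero, and divide $\beta_i$ by $1-\theta$ for $i\in\Omega\setminus J$.

The new fitted vector has mean $X\beta$. By the variance formula for sampling without replacement, its total variance is at most $9\theta\|\beta\|^2/(1-\theta)^2$. The penalty grows by a factor of at most $(1-\theta)^{-2}$. So the nonnegative quantity $v^-(S,N\cup J)-v^-(S,N)$ has mean $O(\delta)$. By (3) and Markov's inequality, with probability $1-o(1)$ over $J$,

$$v^-(S,N\cup J)\le v_{\rm relax}(S,N)+\Delta/2.\tag{6}$$

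**Proof of (1).** Suppose the conclusion fails with probability $\alpha\ge k^{-c}$ infinitely often. By (6), with probability at least $\alpha/2$, all columns have norm at most $3$ and the output exceeds $v^-(S,N\cup J)+\Delta/2$. Fix $J$ and the columns outside $J$ so that the conditional probability of this event is still at least $\alpha/2$. The threshold is now a constant. Comparing the output with it gives a test that contradicts Proposition 2.

**Proof of (2).** Suppose the stated event has probability $\alpha\ge k^{-c}$ infinitely often. On this event, $J$ meets $\mathcal R$ with probability at most $M/h^2=o(1)$. So, with probability at least $\alpha/2$, all columns have norm at most $3$, $\mathcal R\cap J=\emptyset$, and

$$v^*(\emptyset,J)\ge v^*>v^-(\emptyset,J)+\Delta/2.$$

Fix $J$ and the columns outside it as before. The inequality $v^*(\emptyset,J)>v^-(\emptyset,J)+\Delta/2$ involves only fixed data, so it holds surely. Consider the test that accepts when $\mathcal R\cap J=\emptyset$. Acceptance implies $v^*=v^*(\emptyset,J)$, so this test contradicts Proposition 2. □

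**Corollary 1.** *Under the hypotheses of Theorem 1, fix $r$. Suppose a polynomial-time procedure returns a cutoff $v_{\rm ub}$ and cuts of length at most $r$, each of which always satisfies $v^*(S,N)>v_{\rm ub}$. Then w.o.p. every returned cut is generated by the SCG rule with cutoff $v_{\rm ub}-2\Delta$. Moreover, w.o.p., if $v_{\rm ub}>v_{\rm relax}+2\Delta$, then no returned cut has $N=\emptyset$. In particular, no variable is then fixed to zero.*

The proof is in Appendix A.2. The cuts may be chosen after seeing the data.

## 3 Semidefinite Screening & Branching

This section uses no conjecture. Fix $D\ge1$. A linear functional $\Lambda$ on polynomials in $(\beta,z)$ is *feasible* for the node $(S,N)$ if:

- $\Lambda[1]=1$;
- $\Lambda$ vanishes on the ideal generated by $z_i^2-z_i$ and $\beta_i(1-z_i)$ for all $i$, by $z_i-1$ for $i\in S$, and by $z_i$ for $i\in N$;
- $\Lambda[Q^2]\ge0$ and $\Lambda[(k-\mathbf 1^\top z)Q^2]\ge0$ whenever $\deg Q\le D$.

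Let $v_D(S,N)$ be the infimum of $\Lambda[f(\beta)]$ over feasible $\Lambda$. This bound is at least as strong as level $D$ of the hierarchy of Lasserre (2001), and $v_{\rm relax}\le v_D\le v^*$ at every node. Level one already implies the sparsity-cone constraint of Hou et al. (2026), whose relaxation they show equals the optimal perspective relaxation.

A *branch-and-bound tree* is a binary tree in which each internal node fixes a new variable $z_i$ to $0$ or $1$. It may depend on $X$ in any way.

**Theorem 2.** *For every $D$ and $\varepsilon$ there is $C$ with the following property. If Assumption 1 holds and $d\ge k^C$, then w.o.p.:*

*(1) $v_D(S,N)\le v_{\rm relax}(S,N)+\Delta$ for all nodes with $|S|\le k/2$ and $|N|\le k$;*

*(2) every branch-and-bound tree with at most $2^{k^{1-\varepsilon/6}}$ leaves has a leaf with $v_D(S,N)\le v_{\rm relax}+\Delta$.*

By (1), every level-$D$ screening cut in this range is an SCG cut up to the margin. By (2), such trees cannot improve even the *root* perspective bound by more than $\Delta$.

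### 3.1 Construction of the Functional

Fix $S\subseteq K$ with $|S|\le k-4q$ and $|K|\le n+k+2$. Condition on the columns in $K$, and suppose they have norm at most $3$. Let $J$ be disjoint from $K$ and of size $M:=k^{C-3}$, for a large integer $C$. The symbols $M,m,\eta$ take new values in this section.

**Proposition 3.** *If $C$ is large enough, then with probability at least $1/2$ over the columns in $J$,*

$$v_D\big(S,[d]\setminus(K\cup J)\big)\le v^-(S,[d]\setminus K)+\Delta/2.$$

*Proof.* Apply Lemma 1 to an optimal point $(\beta^\circ,z^\circ)$ for $v^-(S,[d]\setminus K)$. Set $m:=\lfloor\delta q\rfloor$ and $\eta:=\delta/\sqrt m$. Draw uniform signs $\chi_j$, and put $\tilde g_j:=\chi_jg_j$ for $j\in J$.

**STEP 1: Define the moments.** For good $\xi$, substitute into any polynomial as follows.

- On $K$, use $\beta(\xi)$ and the indicator of $S\cup\operatorname{supp}\beta(\xi)$.
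- On $J$, use $\beta_j=-\eta\chi_jz_j$, and reduce by $z_j^2=z_j$.
- Set all other variables to zero.

The result has the form $\sum_{T\subseteq J}Q_T(\xi)z_T$, where $z_T:=\prod_{j\in T}z_j$. The ideal of the node is mapped to zero.

Let $\nu_0$ be the law of $\xi$ conditioned on being good. Polynomials of degree at most $D$ in the variables of $K$ give a subspace of $L^2(\nu_0)$ of dimension $\varrho\le k^{2D}$. Let the entries of the vector $\phi(\xi)$ be an orthonormal basis of it. Let $\nu_1$ be $\nu_0$ conditioned on $\|\phi\|^2\le2\varrho$, an event of probability at least $1/2$.

Define the shift

$$s(\xi):=\lambda Pe(\xi),\qquad\lambda:=\frac{\sqrt n}{\sigma\eta m},\qquad\lambda^2=O(\delta^8\sqrt k).$$

For fixed good $\xi'$ and unconditioned $\xi$, the overlap $\langle s(\xi),s(\xi')\rangle$ is a sum of independent centered terms. By (4), each term is $O(\delta^7\log k)$, and the total variance is $O(\lambda^4\tau^2\delta^{-3}\log^2k)=O(\delta^{12}\log^2k)$. Hence $\mathbb E\exp(\pm\langle s(\xi),s(\xi')\rangle/\delta)=1+o(1)$. Since $\nu_1$ has density at most $3$ relative to the law of $\xi$, independent $\xi,\xi'\sim\nu_1$ satisfy

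$$\mathbb E\exp\big(|\langle s(\xi),s(\xi')\rangle|/\delta\big)\le9,\qquad\|s(\xi)\|\le k^{1/4}.\tag{7}$$

Let $L_T(\xi):=\prod_{j\in T}\exp(\langle\tilde g_j,s(\xi)\rangle-\|s(\xi)\|^2/2)$. Define

$$\Lambda_0\Big[\sum_TQ_Tz_T\Big]:=\sum_T(m/M)^{|T|}\,\mathbb E_{\nu_1}[Q_TL_T].$$

The next lemma says that $\Lambda_0$ is almost positive. It is proved in Appendix A.3.

**Lemma 2.** *Let $\psi(\xi)$ be a vector that does not depend on the columns in $J$, with $\|\psi\|\le1$ on the support of $\nu_1$. For $Q=\sum_{|T|\le t}\langle c_T,\psi\rangle z_T$, put $|Q|^2:=\sum_TM^{-|T|}\|c_T\|^2$. For fixed $t$ and $a$, if $C$ is large enough, then w.o.p. all such $Q$ satisfy*

$$-k^{-a}|Q|^2\le\Lambda_0[Q^2]\le O(m^{2t})\,|Q|^2.$$

*Also, $\mathbb E_{\nu_1}L_T$ has bounded fourth moment for $|T|\le2t$.*

Let $\Lambda_1$ be the true expectation in which $\xi\sim\nu_0$ and, independently, $z_J$ indicates a uniform subset of $J$ whose size is uniform in $\{0,\dots,D\}$. Our functional is

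$$\Lambda:=(1-\delta^2)\Lambda_0+\delta^2\Lambda_1.$$

**STEP 2: Check feasibility.** A polynomial of degree at most $D$ becomes $Q=\sum_{|T|\le D}\langle c_T,\phi\rangle z_T$. Put $\|Q\|_*^2:=\sum_TM^{-|T|}\|c_T\|^2$ and $\bar c_U:=\sum_{T\subseteq U}c_T$. Then

$$(D+1)\,\Lambda_1[Q^2]\ge\sum_{|U|\le D}M^{-|U|}\|\bar c_U\|^2.$$

Möbius inversion gives $\|c_T\|^2\le2^D\sum_{U\subseteq T}\|\bar c_U\|^2$, and $\sum_{T\supseteq U}M^{-|T|}\le eM^{-|U|}$. Also, $k-\mathbf 1^\top z\ge1$ under $\Lambda_1$. Consequently,

$$\Lambda_1[(k-\mathbf 1^\top z)Q^2]\ge\Lambda_1[Q^2]\ge\frac{\|Q\|_*^2}{e\,2^D(D+1)}.\tag{8}$$

For $\Lambda_0$, write $k-\mathbf 1^\top z=\omega(\xi)+(q-Y)$, where $Y:=\sum_{j\in J}z_j$. By (5), $0\le\omega\le k$. Take

$$\psi:=\frac{(\phi,\sqrt\omega\,\phi)}{\sqrt{2\varrho(k+1)}}.$$

Both $Q$ and $\sqrt\omega\,Q$ then have the form in Lemma 2, with $|\cdot|^2\le k^{2D+2}\|Q\|_*^2$.

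Multiplication by $Y$ replaces $c_T$ by $|T|c_T+\sum_{j\in T}c_{T\setminus\{j\}}$. It therefore increases $|\cdot|$ by a factor depending only on the degree.

The univariate polynomial $1-x+x^{2t}$ is nonnegative, so it equals $\pi_1(x)^2+\pi_2(x)^2$ for polynomials of degree at most $t$. Hence

$$(q-Y)Q^2=q\sum_{i=1,2}\big(\pi_i(Y/q)\,Q\big)^2-q^{1-2t}(Y^tQ)^2.$$

Apply Lemma 2 with degree $D+t$, and use $m\le\delta q$. Both $\Lambda_0[Q^2]$ and $\Lambda_0[(k-\mathbf 1^\top z)Q^2]$ are at least

$$-O(k^{2D+3})\,\big(k^{-a}+m^{2D}\delta^{2t}\big)\|Q\|_*^2.$$

Choose $t$ and $a$ so that this is at least $-\|Q\|_*^2/k$, and then choose $C$. By (8), $\Lambda$ is feasible w.o.p.

**STEP 3: Bound the objective.** Let $\Psi:=\|X\beta-X\beta^\circ\|^2+\sum_{j\in J}\beta_j^2$. The coefficient of $z_T$ in $\Psi$ involves no columns of $J$ outside $T$, and $L_T$ is a Gaussian likelihood ratio. So the average of $\Lambda_0[\Psi]$ over the noise and signs is the true mean of $\Psi$ in the following model: $\xi\sim\nu_1$, the $z_j$ are independent $\mathrm{Bernoulli}(m/M)$, and $\tilde g_j\sim\mathcal N(s(\xi),I)$ when $z_j=1$.

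In this model, (5) shows that $X\beta-X\beta^\circ$ is within $O(\delta\log k)$ of

$$\Big(1-\frac Ym\Big)Pe(\xi)-\eta\sum_{j\in J}z_j\Big(\chi_ja_j+\frac{\sigma(\tilde g_j-s(\xi))}{\sqrt n}\Big).$$

The mean square of this vector is $O(\log^2k/m+\eta^2m)$, and $\sum_{j\in J}\beta_j^2$ has mean $\eta^2m=\delta^2$. Moreover, $\mathbb E\Lambda_1[\Psi]=O(\log^2k)$. Together these give

$$\mathbb E\Lambda[\Psi]=O(\delta^2\log^2k).$$

Whenever $\Lambda$ is feasible, $\Lambda[\Psi]\ge0$. The last assertion of Lemma 2 gives $\mathbb E(\Lambda[\Psi])^2\le k^{O(1)}$. By Cauchy–Schwarz, the infeasible event therefore contributes negligibly to the mean. Markov's inequality shows that, with probability at least $1/2$, $\Lambda$ is feasible and $\Lambda[\Psi]=O(\delta^2\log^2k)$.

On this event, $\Lambda[\|\cdot\|^2]^{1/2}$ is a seminorm on affine vector-valued polynomials, so

$$\Lambda[\|y-X\beta\|^2]^{1/2}\le\|y-X\beta^\circ\|+\Lambda[\Psi]^{1/2}.$$

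Finally, $\Lambda[\|\beta_K\|^2]$ is a true average of $\|\beta(\xi)\|^2$. By (5), $\Lambda[f]\le f(\beta^\circ,z^\circ)+O(\delta\log k)$. □

### 3.2 All Nodes and All Trees

*Proof of Theorem 2.* We first show that w.o.p.

$$v_D(S,N)\le v^-(S,N)+\Delta/2\qquad\text{whenever }|S|\le k-4q\text{ and }|N|\le k.\tag{9}$$

Each $v^-(S,N)$ has an optimal point with at most $n+k+2$ nonzero $z_i$, by the Shapley–Folkman argument of Askari et al. (2022). Indeed, take any optimal point and freeze the ratios $t_i=\beta_i/z_i$ on its support. Then move $z$ to a vertex of the polytope that preserves $z_S$ and the three sums $\sum z_it_ix_i$, $\sum z_it_i^2$ and $\sum z_i$. A vertex has at most $n+2$ fractional coordinates.

Fix $k^3$ disjoint sets $J$ of size $M$. For a pair $(S,K)$ as in Section 3.1, at least $k^3-k^2$ of these sets avoid $K$. Given the columns in $K$, each of them satisfies Proposition 3 independently with probability at least $1/2$. So more than $k$ of them do, except with probability $e^{-\Omega(k^3)}$. There are only $e^{O(k^2\log k)}$ pairs, so w.o.p. this holds for all pairs.

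Given a node, let $K$ be the support of a sparse optimal point. One of the successful sets $J$ avoids $N$, and its functional is feasible for $(S,N)$. This proves (9).

**Proof of (1).** Combine (9) with (3).

**Proof of (2).** Define the potential

$$\Phi(S,N):=\min\Big\{f(\beta,z)+\tfrac2q\,(\mathbf 1^\top z-k+5q)_+\ :\ z\in[0,1]^d,\ z_S=1,\ z_N=0\Big\}.$$

Scaling $z$ shows that $\Phi(\emptyset,\emptyset)\le v_{\rm relax}+O(\delta)$. Walk down the tree. At a node that branches on $z_i$, let $(\beta,z)$ attain $\Phi$.

- **Case 1: $z_i=1$.** Move to the child with $z_i=1$. The potential does not change.
- **Case 2: $z_i<1$.** Move to a child with at most half of the leaves. Fixing $z_i=1$ costs at most $2/q$. Fixing $z_i=0$ is free if $z_i$ is already zero. Otherwise, optimality in $z_i$ gives $\gamma\beta_i^2/z_i^2\le2/q$. Optimality in $\beta_i$ then shows that resetting $\beta_i=z_i=0$ costs at most $(9+\gamma/z_i)\beta_i^2=O(1/q)$.

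Case 2 occurs at most $k^{1-\varepsilon/6}=\delta^2k$ times. The leaf we reach therefore has $|N|\le k$ and $\Phi\le v_{\rm relax}+O(\delta)\le2$. The last inequality forces its minimizer to satisfy $\mathbf 1^\top z\le k-4q$. Thus $v^-\le\Phi$ at this leaf, and (9) completes the proof. □

**Remark 1.** Theorems 1 and 2 remain true if $k$ designated columns are fixed vectors of norm at most $3$ instead of being perturbed: one chooses all sets $J$ outside them. This covers responses generated from $k$ true features. In particular, it covers the correlated Gaussian benchmark of Tan and Wang (2026) in our parameter range. Its covariance is $\succeq I/3$, so one may take $\sigma^2=1/3$, condition on the rest of the data, and normalize $y$.

## 4 Sharpness of the Threshold

Let $n,d\ge3k$ and $d\le k^{O(1)}$. Let the first $3k$ columns of $A$ be the first $3k$ coordinate vectors, and let the other columns be zero. Let $y$ be the normalized sum of these $3k$ vectors, and put

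$$c_\gamma:=\frac1{2+3\gamma}-\frac1{3+3\gamma}>0.$$

**Theorem 3.** *For $X=A+\sigma G/\sqrt n$ with $0<\sigma\le1$, the following hold with probability $1-o(1)$.*

*(1) If $n/(\sigma^2k\log d)\to\infty$, then $v^*\ge v_{\rm relax}+c_\gamma-o(1)$.*

*(2) If $n/(\sigma^2k^{3/2}\sqrt{\log d})\to\infty$, then $v_2\ge v_{\rm relax}+c_\gamma-o(1)$. An always valid closed-form bound achieves the same.*

*Proof.* For $i\le3k$, take $z_i=1/3$ and $\beta_i=ty_i$. The relaxed objective is $(1-t)^2+(\sigma^2+3\gamma)t^2+o(1)$. Choosing $t=1/(2+3\gamma)$ gives

$$v_{\rm relax}\le1-\frac1{2+3\gamma}+o(1).$$

Let $f_A$ be the objective with design $A$, and put $v_A:=1-1/(3+3\gamma)$. Modulo the ideal of Section 3,

$$f_A-v_A=(1+\gamma)\sum_{i\le3k}\Big(\beta_i-\frac{z_iy_i}{1+\gamma}\Big)^2+\gamma\sum_{i>3k}\beta_i^2+\frac{(k-\mathbf 1^\top z)+\sum_{i>3k}z_i^2}{3k(1+\gamma)}.$$

So $f_A\ge v_A$ at every feasible point and under every feasible functional.

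Let $\Gamma$, with columns $\Gamma_i$, consist of the first $3k$ rows of $X-A$. Suppose $\|\Gamma\beta\|\le w\|\beta\|$ for all $k$-sparse $\beta$. Dropping the other rows of $X$ and using the triangle inequality gives

$$\sqrt{f_A(\beta)}\le\sqrt{f(\beta)}+w\|\beta\|\le(1+w/\sqrt\gamma)\sqrt{f(\beta)}.$$

Hence

$$v^*\ge v_A\,(1+w/\sqrt\gamma)^{-2}.\tag{10}$$

**Proof of (1).** The Gaussian operator norm bound and a union bound over supports allow $w^2=O(\sigma^2k\log d/n)=o(1)$.

**Proof of (2).** For every $X$, one may take

$$w^2:=\max_i\|\Gamma_i\|^2+k\max_{i\ne j}|\langle\Gamma_i,\Gamma_j\rangle|.$$

This makes (10) an always valid closed-form bound. Gaussian concentration gives $w^2=O(\sigma^2k^{3/2}\sqrt{\log d}/n)=o(1)$.

For a feasible level-two functional, the inequalities $\Lambda[(\beta_iz_j\pm\beta_jz_i)^2]\ge0$ give

$$\sum_{i\ne j}|\Lambda[\beta_i\beta_j]|\le\sum_{i\ne j}\Lambda[\beta_i^2z_j]\le k\,\Lambda[\|\beta\|^2].$$

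Thus $\Lambda[\|\Gamma\beta\|^2]\le w^2\Lambda[\|\beta\|^2]$. The triangle inequality for $\Lambda[\|\cdot\|^2]^{1/2}$ now yields (10) with $v_2$ in place of $v^*$. □

Part (1) shows that Theorems 1 and 2 apply to instances with a constant gap. Part (2) shows that the exponent $3/2$ cannot be increased in Theorem 1(1), or in Theorem 2 for $D\ge2$.

## 5 Conclusion & Future Directions

On every smoothed design satisfying Assumption 1, the perspective bound is the best polynomial-time certificate up to a vanishing margin, assuming Conjecture 1. On sufficiently wide designs, the same limit holds unconditionally for fixed sum-of-squares levels and for trees with $2^{k^{1-\varepsilon/6}}$ leaves. In this regime, a stronger efficient relaxation cannot remove the hard phase of screening.

These results are asymptotic. They do not exclude improvements smaller than $\Delta$, which may matter at practical sizes, and they place no limit on finding good feasible solutions.

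Three questions remain open. The first is whether Theorem 2 holds for $d=k^2$ at every fixed level. The second is whether Corollary 1 extends to long cuts chosen adaptively by arbitrary polynomial-time procedures. The third is the exact threshold when $d<k^2$, where we do not show that the condition in Assumption 1 is sharp.

## A Proofs in Section 2 and Section 3

### A.1 Proof of Lemma 1

*Proof.* Put $\kappa:=k-|S|-3q\ge q$ and $\rho^2:=\sum_i(\beta^\circ_i)^2/z^\circ_i\le1/\gamma$. If $\beta^\circ$ has at most $\kappa$ nonzero entries outside $S$, take $\mathcal F=\emptyset$, $\tau=0$, $P=I$ and $\beta(\xi)=\beta^\circ$. Assume from now on that it has more.

**Equalizing coefficients.** As in the formula for the $k$-support norm (Argyriou et al., 2012), choose $\tau>0$ so that the numbers $p_i:=\min\{1,|\beta_i^\circ|/\tau\}$, for $i\notin S$, sum to $\kappa$. Each $p_i$ minimizes $(\beta_i^\circ)^2/p+\tau^2p$ over $[0,1]$, and $\sum_{i\notin S}z_i^\circ\le\kappa$. Therefore

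$$\sum_{i\in S}(\beta^\circ_i)^2+\sum_{i\notin S}(\beta^\circ_i)^2/p_i\le\rho^2.$$

Each term in the second sum is at least $\tau^2p_i$, with equality on $\mathcal F:=\{i\notin S:0<p_i<1\}$. Thus $\tau^2\kappa\le\rho^2$.

Let $u_i:=\operatorname{sign}(\beta_i^\circ)x_i$ and $\Sigma:=\sum_{i\in\mathcal F}p_iu_iu_i^\top$. Let $P$ project onto the eigenspaces of $\Sigma$ with eigenvalues at most $\delta^{-3}$. This gives (4).

**Rounding.** By Chernoff's bound and (F1), w.o.p.

$$\sum_{i\in\mathcal F}(\xi_i-p_i)\le\delta\kappa\le q,\qquad\|e(\xi)\|\le3\tau\sqrt\kappa\log k.$$

Fix such a $\xi$ and write $e=e(\xi)$. Let $\tilde\beta_i:=\tau\operatorname{sign}(\beta_i^\circ)\xi_i$ on $\mathcal F$, and $\tilde\beta_i:=\beta_i^\circ$ elsewhere. Then

$$X\tilde\beta=X\beta^\circ+e,\qquad\|\tilde\beta\|^2\le(1+\delta)\rho^2,\qquad|S\cup\operatorname{supp}\tilde\beta|\le k-2q.$$

**Removing the large eigendirections.** For $i\in\mathcal F$, put $\bar w_i:=p_i\,u_i^\top\Sigma^+(I-P)e$, where $\Sigma^+$ is the pseudoinverse. Then

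$$\sum_i\bar w_iu_i=(I-P)e,\qquad\sum_i\bar w_i^2/p_i\le\delta^3\|e\|^2.$$

Hence $\|\bar w\|^2\le\delta^3\|e\|^2$ and $\|\bar w\|_1^2\le k\delta^3\|e\|^2$.

Following Maurey (Pisier, 1981), let $w$ be the average of $q$ independent signed coordinate vectors, each of length $\|\bar w\|_1$ and with mean $\bar w$. Then

$$\mathbb E\Big[\|w-\bar w\|^2+\Big\|\sum_i(w_i-\bar w_i)u_i\Big\|^2\Big]\le\frac{10\|\bar w\|_1^2}{q}=O(\delta^2\|e\|^2).$$

Fix an outcome that attains this bound. Subtract $\operatorname{sign}(\beta_i^\circ)w_i$ from $\tilde\beta_i$ for each $i\in\mathcal F$. The resulting vector $\beta(\xi)$ satisfies (5). □

### A.2 Proof of Corollary 1

*Proof.* For each node of length at most $r$, consider the procedure that returns $v_{\rm ub}$ if the cut of that node is listed, and returns $0$ otherwise. Theorem 1(1) applies to it. Choosing the worst node for each $k$ shows that the failure probabilities are uniformly negligible.

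There are only $O(d^r)$ such nodes. So w.o.p. every listed cut satisfies $v_{\rm relax}(S,N)\ge v_{\rm ub}-\Delta$. The observation after Proposition 1 gives the first claim.

For the second claim, scale an optimal $z$ in (2) by $1-r/k$, and then set $z_S=1$. This gives $v_{\rm relax}(S,\emptyset)\le v_{\rm relax}+O(r/k)$. A listed cut with $N=\emptyset$ therefore forces $v_{\rm ub}\le v_{\rm relax}+2\Delta$. □

### A.3 Proof of Lemma 2

*Proof.* Put $\Phi_T:=\mathbb E_{\nu_1}[\psi\psi^\top L_T]$ and $\hat c_T:=M^{-|T|/2}c_T$. Splitting each pair of sets into its intersection $U$ and its differences $V,V'$ gives

$$\Lambda_0[Q^2]=\sum_{U,V,V'}m^{|U|+|V|+|V'|}M^{-(|V|+|V'|)/2}\;\hat c_{U\cup V}^{\top}\,\Phi_{U\cup V\cup V'}\,\hat c_{U\cup V'}.\tag{11}$$

Here $U,V,V'$ are pairwise disjoint, and $|U\cup V|,|U\cup V'|\le t$.

Consider any sum of this form in which the matrices have norm at most $b$, the sets $V,V'$ avoid $U$, and $(V,V')$ ranges over a family $\mathcal P$. Applying Cauchy–Schwarz for each $U$ bounds its absolute value by

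$$b\,m^{2t}\,2^t\Big(\sum_{(V,V')\in\mathcal P}M^{-|V|-|V'|}\Big)^{1/2}|Q|^2.\tag{12}$$

The sum in parentheses is at most $e^2$ over all pairs, and at most $e^2/M$ over intersecting pairs.

**Hermite truncation.** Write $s=s(\xi)$. Let $\ell_j(\xi)$ be the Hermite expansion of $L_{\{j\}}(\xi)$ in $\tilde g_j$, truncated at a fixed degree $R$. For $V,V'$ that avoid $U$ but may meet each other, define

$$\tilde\Phi_{U,V,V'}:=\mathbb E_{\nu_1}\Big[\psi\psi^\top L_U\prod_{j\in V}\ell_j\prod_{j\in V'}\ell_j\Big].$$

Use the Frobenius norm on matrices, and let primes denote an independent copy of $\xi$. The degree-$i$ Hermite component of $\Phi_T$ has squared $L^2$ norm

$$\frac1{i!}\,\mathbb E\big[\langle\psi,\psi'\rangle^2\,(|T|\langle s,s'\rangle)^i\big]\le9\,(2t\delta)^i\qquad(|T|\le2t),$$

by (7). For disjoint $V,V'$, the difference $\Phi_{U\cup V\cup V'}-\tilde\Phi_{U,V,V'}$ consists of a subset of the Hermite terms of $\Phi_{U\cup V\cup V'}$, all of total degree greater than $R$. By (F3), its $L^r$ norm is $O_r(\delta^{(R+1)/2})$ for every fixed $r$.

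There are polynomially many triples. Markov's inequality with arbitrarily large $r$ therefore shows that w.o.p. all these differences have norm at most $\delta^{R/2}$.

The same argument with $\psi=1$ and $R=0$ shows that $\mathbb E_{\nu_1}L_T$ has bounded fourth moment, and that w.o.p. it is at most $2$ for all $|T|\le2t$. Then $\|\Phi_T\|\le2$, and (12) gives the upper bound of the lemma.

**Lower bound.** Replace $\Phi$ by $\tilde\Phi$ in (11), and also include the intersecting pairs $(V,V')$. The resulting sum equals

$$\sum_U(m/M)^{|U|}\,\mathbb E_{\nu_1}\Big[L_U\Big(\sum_{V\cap U=\emptyset}(m/M)^{|V|}\langle c_{U\cup V},\psi\rangle\prod_{j\in V}\ell_j\Big)^2\Big]\ge0.$$

We have $\|s\|\le k^{1/4}$, and w.o.p. $\|\tilde g_j\|\le2\sqrt n\le2k^{3/4}$ for all $j$. Hence $|\ell_j|=O(k^R)$, and every $\tilde\Phi$ has norm $O(k^{2tR})$. Applying (12) to the replacement error and to the added terms gives

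$$\Lambda_0[Q^2]\ge-O(m^{2t})\Big(\delta^{R/2}+\frac{k^{2tR}}{\sqrt M}\Big)|Q|^2.$$

Choose $R$ first and then $C$, so that the right-hand side is at least $-k^{-a}|Q|^2$. □
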